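# Distribution Compression Below the Quadratic Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thinning replaces $n$ points by $m$ of them while moving the average of each function in a reproducing kernel Hilbert space by about $1/m$, against $1/\sqrt m$ for subsampling. On arbitrary data, the fastest known procedures with this accuracy are built on the Compress algorithm of Shetty, Dwivedi, and Mackey (2022) and evaluate the kernel about $m^2$ times. This cost is near-linear for $m=\sqrt n$ but quadratic for $m=n/2$, and those authors asked whether significantly faster thinning is possible. We show that the answer is no for algorithms that only evaluate the kernel and yes for algorithms that read coordinates. For the Gaussian, Laplace, Matérn, inverse multiquadric, attention, and Gaussian Stein kernels, our algorithm FastThin halves any $n$ points in $\mathbb R^d$, $d\le n$, with optimal $O(1/n)$ sub-Gaussian error in $\widetilde O(n^{1.686}d^{0.686})$ time. For $\sqrt n\le m\le n/2$, it attains $O(1/m)$ error in $\widetilde O(d\,n^{0.314}m^{1.372})$ time. We assume nothing about the bandwidth, the diameter of the data, or the spectrum of the kernel matrix.

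## 1 Introduction

A coreset is useful when each retained point is expensive, whether it triggers a simulation, enters every query to a density estimate, or occupies the cache of a transformer. Uniform subsampling produces $m$ points instantly, but with integration error of order $m^{-1/2}$. Kernel halving (KH) and kernel thinning (Dwivedi and Mackey, 2021) reduce this error to nearly $m^{-1}$, at the price of $n^2$ kernel evaluations on $n$ input points.

Shetty et al. (2022) lowered the price to $\widetilde O(m^2)$ evaluations for $m\ge\sqrt n$. Their Compress and Compress++ procedures therefore run in near-linear time when $m=\sqrt n$. The quadratic cost returns when the user wants more accuracy than $\sqrt n$ points can give, and for halving there is no saving at all. Shetty et al. closed by asking whether one can thin significantly faster at comparable error, and what lower bounds govern the trade-off.

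**Problem setup.** We are given a kernel $\mathbf k$ with reproducing kernel Hilbert space $\mathcal H_{\mathbf k}$ and an arbitrary sequence $\mathcal S_{\rm in}=(x_i)_{i=1}^n$. We must select a subsequence $\mathcal S_{\rm out}$ of length $m$, where $n/m\ge2$ is a power of two. Writing $\mathbb P_{\rm in}$ and $\mathbb P_{\rm out}$ for the empirical distributions, we control the integration error $\mathbb P_{\rm in}f-\mathbb P_{\rm out}f$ for each $f\in\mathcal H_{\mathbf k}$. We also control the maximum mean discrepancy
$$\mathrm{MMD}_{\mathbf k}(\mathbb P_{\rm in},\mathbb P_{\rm out})\triangleq\sup_{\|f\|_{\mathbf k}\le1}|\mathbb P_{\rm in}f-\mathbb P_{\rm out}f|.$$

**Our contributions.** Our main result (Thm. 3) is that FastThin attains the optimal sub-Gaussian error $O(1/m)$ polynomially faster than Compress whenever $m\ge n^{1/2+c}$ for a constant $c>0$. To our knowledge, it is the first algorithm to halve arbitrary high-dimensional data in $n^{2-\Omega(1)}$ time with even $\widetilde O(1/n)$ error for the Gaussian kernel. We also prove that an algorithm restricted to $T$ kernel evaluations has error $\Omega((T+m)^{-1/2})$ (Thm. 5). Compress is thus optimal in that model up to logarithmic factors, and any polynomial speed-up must leave the model.

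| Algorithm | Sub-Gaussian parameter | Runtime, up to logarithms |
|---|---|---|
| Subsampling | $1/\sqrt m$ | $m$ |
| Repeated KH | $\sqrt{\log(m/\delta)}/m$ | $dn^2$ |
| KH-Compress | $\sqrt{\log m\,\log(m/\delta)}/m$ | $dm^2$ |
| GS-Compress | $\sqrt{\log m}/m$ | $dm^2+m^3$ |
| GS-Thin | $1/m$ | $dn^2+n^3$ |
| **FastThin** | $1/m$ | $d\,n^{0.314}m^{1.372}$ |

*Table 1: Gaussian kernel thinning in $\mathbb R^d$ for $m\ge\sqrt n$. GS denotes the Gram–Schmidt walk. The first five rows follow Carrell et al. (2025, Tab. 1), with $O(d)$ time per kernel evaluation.*

The closest thinning algorithms are those of Tab. 1 and the attention coresets of Chen et al. (2026), whose halving step also takes quadratic time. Low-rank compression methods (Hayakawa et al., 2022; Li et al., 2024) and kernel sketches (Ahle et al., 2020; Woodruff and Zandieh, 2020) are subquadratic when the effective rank of the kernel matrix is small, but in high dimensions this rank can be of order $n$. Indyk et al. (2025) multiply by Gaussian kernel matrices in subquadratic time under a sparsity assumption. High-accuracy kernel computations are conditionally hard (Backurs et al., 2017). We avoid them, because thinning needs only a one-sided bound on the kernel matrix.

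Several of our ingredients are borrowed. Signs are chosen by the Gaussian triplet walk of Aden-Ali (2026), which builds on Alweiss et al. (2021) and Liu et al. (2022), and we schedule its updates as in online multiplication (Fischer and Stockmeyer, 1974). Our features combine Nyström projections (Williams and Seeger, 2001) with random Fourier features (Rahimi and Recht, 2007; Avron et al., 2017), after a standard randomly shifted grid decomposition. Truncating a product one factor at a time is familiar from tensor trains (Oseledets, 2011) and product kernel interpolation (Gardner et al., 2018). Evaluating a bilinear form at many points by matrix multiplication goes back to Brent and Kung (1978) and Nüsken and Ziegler (2004).

Sec. 2 specifies the kernels we treat. Secs. 3 and 4 develop the subroutine Majorize and the algorithm FastThin, Sec. 5 gives the lower bound, and Sec. 6 discusses limitations. All proofs are in the appendices.

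**Notation.** We write $K=(\mathbf k(x_i,x_{i'}))_{i,i'}$, $g(z,z')=e^{-\|z-z'\|^2/2}$, $\circ$ for the entrywise product, and $\preceq$ for the positive semidefinite (PSD) order. Real arithmetic, comparisons, floors, elementary functions, and uniform or Gaussian draws have unit cost. The notation $\widetilde O$ hides factors polynomial in $\log(n/\delta)$ and in the number $M$ of terms in Def. 2, which is $O(\log^2 n)$ in all our examples. Throughout, $\delta\in(0,\frac12]$.

We fix any $\omega\in[2,3]$ such that $b\times b$ matrices can be multiplied in $O(b^\omega)$ operations. Numerical exponents use $\omega=2.372$ (Alman et al., 2025). Our cost per input point is described by
$$\tau(s)\triangleq\max\big\{(ds)^{(\omega-1)/2},\ d\,s^{\omega-2}\big\}\ \text{ for } s\ge1,\qquad \tau(s)\triangleq d\ \text{ for } 0<s<1 .$$
The function $\tau$ is non-decreasing, $\tau(s)/s$ is non-increasing, and $\tau(s)\le d\,s^{(\omega-1)/2}$ for $s\ge1$.

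## 2 Thinning Algorithms and Gaussian Majorants

We measure integration error as in Shetty et al. (2022) and Carrell et al. (2025).

**Definition 1 (Sub-Gaussian thinning).** A thinning algorithm is *$(\nu,\delta)$-sub-Gaussian* if, for each input, there is an event $\mathcal E$ of probability at least $1-\delta$ with
$$\mathbb E\big[\mathbf 1_{\mathcal E}\exp(\mathbb P_{\rm in}f-\mathbb P_{\rm out}f)\big]\le\exp(\nu^2\|f\|_{\mathbf k}^2/2)\quad\text{for all } f\in\mathcal H_{\mathbf k}.$$

The order $\nu\asymp1/m$ is the best possible, already for $\mathbf k=g$. Place $n/(2m)$ inputs at $x$ and the rest at a point $y$ with $g(x,y)\le\frac12$. Every coreset misweights $x$ by at least $1/(2m)$, so its error for $f=g(x,\cdot)$ is at least $1/(4m)$.

Our algorithms see the kernel only through the following upper bound.

**Definition 2 (Gaussian majorant).** A *Gaussian majorant* of $K$ with $M$ terms and size $\kappa$ consists of locations $z_{ij}\in\mathbb R^d$ and coefficients $v_{ij}\in\mathbb R^{d+1}$, for $i\le n$ and $j\le M$, such that
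$$K\preceq\sum_{j=1}^M\Big(\langle v_{ij},v_{i'j}\rangle\,g(z_{ij},z_{i'j})\Big)_{i,i'}+\frac\kappa2I\qquad\text{and}\qquad\max_i\sum_{j=1}^M\|v_{ij}\|^2\le\kappa .$$

A majorant for a sequence restricts to a majorant for each subsequence.

**Example 1 (Gaussian and attention kernels).** The Gaussian kernel of bandwidth $\sigma$ has $M=\kappa=1$, with $z_{i1}=x_i/\sigma$. The attention kernel of Carrell et al. (2025) on key–value pairs satisfies
$$e^{\langle x,x'\rangle}\langle v,v'\rangle=\big\langle e^{\|x\|^2/2}v,\ e^{\|x'\|^2/2}v'\big\rangle\,g(x,x'),$$
so it has $M=1$ and $\kappa=\max_iK_{ii}$. ∎

**Example 2 (Laplace, Matérn, and inverse multiquadric kernels).** With unit diagonal, these kernels have the form $\int e^{-t\|x-y\|^2/2}\,d\mu(t)$ for an inverse gamma or gamma law $\mu$. As App. F shows, every probability measure $\mu$ with $\int(t^a+t^{-a})\,d\mu<\infty$ for some $a>0$ gives a majorant with $\kappa=1$ and $M=O(\log^2n)$. Its bandwidths and weights depend only on $\mu$ and $n$, and we regard them as part of the description of the kernel. ∎

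**Example 3 (Gaussian Stein kernel).** The Langevin Stein kernel with base kernel $g$ and any given score vectors has a majorant with $M=2$ and $\kappa=6\max_iK_{ii}$. See App. F. ∎

## 3 Majorize

The subroutine Majorize converts a Gaussian majorant into an upper bound on $K$ that has bounded diagonal and can be applied quickly. Its output is a sum of *tensor blocks*, by which we mean matrices $(VV^\top)\circ(ZZ^\top)$ supported on a subset of the indices. A tensor block acts on a vector $c$ by
$$\big((VV^\top)\circ(ZZ^\top)\big)c=\operatorname{diag}\big(V\,[V^\top\operatorname{diag}(c)Z]\,Z^\top\big).\tag{1}$$
This takes two matrix products and one row-wise inner product, so the tensor features $V_i\otimes Z_i$ are never written down.

To see why narrow factors suffice, suppose that we accept an additive error $\lambda I$. Random Fourier features alone need about $n/\lambda$ frequencies. If the Gaussian matrix is first multiplied entrywise by $VV^\top$, about $\|VV^\top\|/\lambda$ frequencies are enough. When $VV^\top$ is the residual of a rank-$r$ Nyström projection, this number is about $n/(r\lambda)$. The two factors can therefore share the burden $n/\lambda$ multiplicatively.

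Alg. 1 creates such residuals. It splits the data into cells of polylogarithmic radius. On a cell, the Gaussian matrix is bounded by twice the $p$-th entrywise power of a matrix of rank $d+1$, up to a negligible term. It then multiplies in these $p$ factors one at a time, peeling off a Nyström residual after each. The parameters $D,J,\rho,p,r,L$ and the grid width are set in App. B.1.

**Algorithm 1: Majorize**

*Input:* Gaussian majorant $(z_{ij},v_{ij})$ of size 1, ridge $\lambda\ge1$, failure probability $\delta$.

1. **Localize.** For each term $j$:
   - Project the $z_{ij}$ randomly to $\mathbb R^D$, and draw $J$ independent uniformly shifted cubic grids.
   - Call $i$ *padded* in a grid if its projection is at distance at least $\rho$ from the boundary of its cube. Let $N_{ij}$ count the grids in which $i$ is padded.
   - For each cube of each grid, form the *cell* $C$ of its padded indices with $N_{ij}\ge J/2$. Discard empty cells.
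   - Within $C$, put $u_i=\sqrt J\,v_{ij}/N_{ij}$ and $z_i=z_{ij}-z_{i_0j}$ for some fixed $i_0\in C$.
2. **Peel.** For each cell $C$, let $U_{-1}$ be a column of $|C|$ ones. For $q=0,\dots,p$:
   - Put $h_i=u_i$ if $q=0$, and $h_i=e^{-\|z_i\|^2/(2p)}(1,z_i/\sqrt p)$ otherwise.
   - Let $Y_q$ have rows $(U_{q-1})_i\otimes h_i$.
   - Draw $r$ rows of $Y_q$ uniformly with replacement. Let the rows of $Q_q$ be an orthonormal basis of their span.
   - Put $U_q=Y_qQ_q^\top$ and $V_q=Y_q-U_qQ_q$.
   - Draw independent $\xi_1,\dots,\xi_L\sim\mathcal N(0,(1-q/p)I_d)$. Let $Z_q$ have rows $L^{-1/2}(\cos\langle\xi_t,z_i\rangle,\sin\langle\xi_t,z_i\rangle)_{t\le L}$.
3. **Return** $H=\sum_CH_C$ in factored form, where
$$H_C=2U_pU_p^\top+4\sum_{q=0}^p(V_qV_q^\top)\circ(Z_qZ_q^\top).$$

### 3.1 Majorization and runtime guarantees for Majorize

The following result is proved in App. B.

**Theorem 1 (Runtime and accuracy of Majorize).** Majorize runs in $\widetilde O(n\,\tau(n/\lambda))$ time and returns a PSD matrix $H$ with these properties.

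(a) Always $\max_iH_{ii}\le8$, and $K\preceq H+\lambda I$ with probability at least $1-\delta$.

(b) For any index set $\mathcal I$ and any $c\in\mathbb R^{\mathcal I}$, the product $H_{\mathcal I,\mathcal I}\,c$ can be computed in $\widetilde O(|\mathcal I|\,\tau(n/\lambda))$ time.

(c) A draw from $\mathcal N(0,H)$ can be generated in $\widetilde O(n\,\tau(n/\lambda))$ time.

**Remark 1 (One-sided bounds suffice).** We do not claim that $H$ approximates $K$. Localization can separate nearby points, so $c^\top Hc$ may far exceed $c^\top Kc$. This is harmless, because the sub-Gaussian parameter of a balancing walk depends on its Gram matrix only through the diagonal.

## 4 FastThin

We now balance the points with respect to $H+\lambda I$. The following walk does this with no logarithmic loss, and App. A includes its short proof.

**Lemma 1 (Gaussian triplet walk; Aden-Ali, 2026).** Fix vectors $b_1,\dots,b_N$ of norm at most 1. For independent standard Gaussian vectors $G$ and $G'$, initialize $W_1=G$ and $W_{2,3}=-\frac12G\pm\frac{\sqrt3}2G'$. There is a constant-time randomized rule that, at step $t$, reads $\|b_t\|^2$ and $(\langle W_a,b_t\rangle)_{a\le3}$ and returns $\sigma_{t,1},\sigma_{t,2},\sigma_{t,3}\in\{-1,0,1\}$ whose sum $\sigma_t$ is $\pm1$. If each step is followed by the updates $W_a\leftarrow W_a+\sigma_{t,a}b_t$, then
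$$\mathbb E\exp\Big\langle\theta,\sum_t\sigma_tb_t\Big\rangle\le\exp(9\|\theta\|^2/2)\quad\text{for all }\theta .$$

The walk is sequential, whereas (1) saves time only on batches of points. Alg. 2 reconciles the two by postponing updates and applying them over dyadic intervals.

**Algorithm 2: FastHalve**

*Input:* $n$ points with $n$ even, Gaussian majorant of size $\kappa$, ridge $\lambda\ge1$, failure probability $\delta$.

1. Run Majorize on the majorant of $K/\kappa$ to obtain $H$. Let $\Delta$ have rows $e_{2t-1}-e_{2t}$ for $t\le n/2$, and define implicitly $\Gamma=\Delta(H+\lambda I)\Delta^\top/(36\lambda)$.
2. Draw independent $y,y'\sim\mathcal N(0,\Gamma)$. Put $y^1=y$ and $y^{2,3}=-\frac12y\pm\frac{\sqrt3}2y'$.
3. Call $\mathrm{Walk}(\{1,\dots,n/2\})$, where $\mathrm{Walk}(\mathcal I)$ is defined as follows.
   - If $\mathcal I=\{t\}$, apply the rule of Lem. 1 to $\Gamma_{tt}$ and $(y_t^a)_{a\le3}$.
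   - Otherwise split $\mathcal I$ into consecutive halves $\mathcal I_1,\mathcal I_2$ and call $\mathrm{Walk}(\mathcal I_1)$. Add $\Gamma_{\mathcal I_2,\mathcal I_1}\sigma_{\mathcal I_1,a}$ to $y^a_{\mathcal I_2}$ for each $a$, and call $\mathrm{Walk}(\mathcal I_2)$.
4. Put $\varepsilon=\pm\Delta^\top\sigma$ with an independent fair sign. Return the points with $\varepsilon_i=1$.

To reach size $m$ we halve repeatedly. Early rounds act on points of small weight, so they tolerate a large ridge and are cheap per point. The ridge plays the role that small blocks play in Compress.

**Algorithm 3: FastThin**

*Input:* $\mathcal S_{\rm in}$ of size $n=2^hm$, Gaussian majorant of size $\kappa$, failure probability $\delta$.

1. Put $\mathcal S_h=\mathcal S_{\rm in}$.
2. For $l=h,\dots,1$, obtain $\mathcal S_{l-1}$ by running FastHalve on $\mathcal S_l$ with ridge $\lambda_l=4^{l-1}/l^2$ and failure probability $\delta/h$.
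3. Return $\mathcal S_0$.

### 4.1 Integration error and runtime guarantees for FastThin

We first analyze a single round and then the full procedure. Both proofs are in App. C.

**Theorem 2 (Runtime and integration error of FastHalve).** FastHalve returns exactly $n/2$ points in $\widetilde O(n\,\tau(n/\lambda))$ time and is $(18\sqrt{\kappa\lambda}/n,\ \delta)$-sub-Gaussian. Moreover, whenever Majorize returns $H$ with $K/\kappa\preceq H+\lambda I$,
$$\mathbb E[\varepsilon\varepsilon^\top\mid H]\preceq648\,\big(I+K/(\kappa\lambda)\big)^{-1}.\tag{2}$$

**Theorem 3 (Runtime and integration error of FastThin).** For every input with a Gaussian majorant of size $\kappa$, FastThin returns exactly $m$ points, runs in
$$\widetilde O\big(n\,\tau(m^2/n)\big)$$
time, and is $(12\sqrt\kappa/m,\ \delta)$-sub-Gaussian.

**Remark 2 (Polynomial speed-ups over Compress).** Let $s=m^2/n\ge1$. Compress spends about $ds$ operations per input point. FastThin spends $\widetilde O((ds)^{(\omega-1)/2})$ when $s\ge d$, and never more than $\widetilde O(d\,s^{(\omega-1)/2})$. For halving with $d\le n$, its total runtime is
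$$\widetilde O\big(n^{(\omega+1)/2}\,d^{(\omega-1)/2}\big)=\widetilde O(n^{1.686}d^{0.686}),$$
which is subquadratic in $n$ for all $d\le n^{0.45}$. Strassen's algorithm already gives the exponent $1.91$ on $n$. The recently announced bound of $9/4$ on the matrix multiplication exponent (OpenAI, 2026) gives every exponent above $13/8$.

**Example 4 (Kernel density coresets).** Take the Gaussian kernel or a kernel from Ex. 2, and fix any finite set $\mathcal Q$ of query points, which the algorithm need not know. By Thm. 3 and a union bound, with probability at least $1-2\delta$,
$$\max_{y\in\mathcal Q}\big|\mathbb P_{\rm in}\mathbf k(y,\cdot)-\mathbb P_{\rm out}\mathbf k(y,\cdot)\big|\le\frac{12}m\sqrt{2\log(2|\mathcal Q|/\delta)} .$$
The bound is free of the dimension and the bandwidth. ∎

### 4.2 MMD guarantees for FastThin

Although FastThin balances a majorant, its MMD adapts to the spectrum of the original kernel matrix. The proof is in App. D.

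**Theorem 4 (MMD guarantees for FastThin).** If $\mu_1\ge\dots\ge\mu_n$ are the eigenvalues of $K/n$, then FastThin satisfies
$$\mathbb E\,\mathrm{MMD}^2_{\mathbf k}(\mathbb P_{\rm in},\mathbb P_{\rm out})\le648\sum_{i=1}^n\min\Big(\frac{\mu_i}m,\frac\kappa{m^2}\Big)+2\kappa\delta .$$

**Remark 3 (Better-than-Monte-Carlo MMD).** With $\delta=n^{-2}$, the bound is $O(\kappa r/m^2+\sum_{i>r}\mu_i/m)$ for every $r\ge1$. It never exceeds the Monte Carlo order $\kappa/m$, and it improves on that order when $o(m)$ eigenvalues carry all but a vanishing fraction of the trace.

## 5 A Lower Bound for Kernel Evaluations

The earlier algorithms in Tab. 1 learn about their input only through entries of $K$. No algorithm of this kind can match FastThin. The proof, in App. E, uses hidden clusters, as do the kernel learning lower bounds of Cesa-Bianchi et al. (2015) and Fernandez et al. (2019).

**Theorem 5 (Error of kernel-evaluation algorithms).** Let $\mathbf k=g$ and $m\le n/2$. Consider a randomized algorithm that accesses its input only through adaptively chosen entries of $K$ and returns $m$ distinct indices. Suppose that, for every input in every dimension, it reads at most $T$ entries in expectation and satisfies $\mathbb E(\mathbb P_{\rm in}f-\mathbb P_{\rm out}f)^2\le\nu^2$ whenever $\|f\|_{\mathbf k}\le1$. Then
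$$\nu^2\ge\frac1{256\,T+32\,m}.$$

**Remark 4 (Compress is optimal in its model).** Integrating the tail bound shows that a $(\nu,\delta)$-sub-Gaussian algorithm has mean squared error at most $4\nu^2+4\delta$ here. Hence $\nu=\widetilde O(1/m)$ with $\delta=m^{-2}$ forces $T=\widetilde\Omega(m^2)$. KH-Compress meets this bound for all $m\ge\sqrt n$.

## 6 Discussion and Conclusions

The cost of optimal thinning depends on how the data may be accessed. With kernel evaluations alone, about $m^2$ of them are necessary. With coordinates, the common kernels admit optimal thinning in polynomially less time, except when $m^2$ is already near-linear in the input size.

These are asymptotic results in exact arithmetic. The logarithmic factors are large, the gain relies on subcubic matrix multiplication, and FastThin stores more than streaming Compress does. We make no claim about practical runtimes.

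Two questions remain. Even $\omega=2$ would leave our halving time at $n^{3/2}$, and we do not know whether near-linear time is possible in high dimensions. We also do not know whether any polynomial saving is possible without fast matrix multiplication.

## A Auxiliary Results

We use the Schur product theorem in the following form: if $A\preceq B$ and $R\succeq0$, then $R\circ A\preceq R\circ B$.

We also use the Johnson–Lindenstrauss lemma. For a suitable $D=O(\log(n/\beta))$, a $D\times d$ matrix of independent $\mathcal N(0,1/D)$ entries preserves all distances among $n$ given points within a factor of 2, with probability at least $1-\beta$.

**Lemma 2 (Regularized matrix Chernoff bound).** Let $X_1,\dots,X_N$ be i.i.d. PSD operators on a space of dimension at most $n$, with mean $A$ and $\|X_t\|\le b$. If $\eta>0$ and $N\ge8(1+b/\eta)\log(n/\gamma)$, then with probability at least $1-\gamma$,
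$$A\preceq\frac2N\sum_tX_t+\eta I .$$

*Proof.* The operators $X_t'=(A+\eta I)^{-1/2}(X_t+\eta I)(A+\eta I)^{-1/2}$ are PSD, have mean $I$, and have norm at most $1+b/\eta$. The matrix Chernoff inequality (Tropp, 2012, Thm. 1.1) gives
$$\mathbb P\Big[\lambda_{\min}\Big(\sum_tX'_t\Big)\le N/2\Big]\le n\,e^{-N/(8(1+b/\eta))}\le\gamma .$$
Off this event, $\frac1N\sum_tX_t+\eta I\succeq\frac12(A+\eta I)$, which rearranges to the claim. □

*Proof of Lem. 1.* The argument is that of Aden-Ali (2026), with the coupling written as a table. At step $t$, walker $a$ should move by $\pm b_t$ with probability
$$\pi_a^\pm=\tfrac13\min\{1,\exp(\mp\langle W_a,b_t\rangle-\|b_t\|^2/2)\}$$
and stay put otherwise. This is a Metropolis step, so it preserves the standard Gaussian law.

If $|\langle W_a,b_t\rangle|\ge\|b_t\|^2/2$, one of $\pi_a^\pm$ equals $\frac13$. Otherwise their sum is at least $\frac23e^{-1/2}>\frac13$. Thus $(\pi_a^+,\pi_a^-)$ lies in the triangle with vertices $(\frac13,0)$, $(0,\frac13)$, and $(\frac13,\frac13)$.

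Replace this pair by a random vertex with the same mean. Each walker is now either *one-sided*, moving in a direction $s_a\in\{\pm1\}$ with probability $\frac13$, or *two-sided*, with a move uniform on $\{-1,0,1\}$. List the two-sided walkers first, and draw the triple of moves uniformly from the appropriate row.

| Two-sided walkers | Equally likely triples |
|---|---|
| 0 | $(s_1,0,0),\ (0,s_2,0),\ (0,0,s_3)$ |
| 1 | $(-s_2,s_2,s_3),\ (0,s_2,0),\ (0,0,s_3),\ (-s_2,0,0),\ (s_2,0,0),\ (s_2,0,0)$ |
| 2 | $(1,-1,s_3),\ (-1,0,0),\ (0,1,0)$ |
| 3 | $(1,1,-1),\ (1,-1,1),\ (-1,1,1),\ (-1,0,0),\ (0,-1,0),\ (0,0,-1)$ |

Each row has the required marginals, and each triple sums to $\pm1$. Every $W_a$ therefore remains standard Gaussian. Since $W_1+W_2+W_3$ starts at $0$, it ends at $\sum_t\sigma_tb_t$. Hölder's inequality bounds the moment generating function of this sum by $\prod_a(\mathbb Ee^{3\langle\theta,W_a\rangle})^{1/3}=e^{9\|\theta\|^2/2}$. □

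## B Proof of Thm. 1: Runtime and accuracy of Majorize

After fixing parameters, we bound $K$ by a sum over cells (App. B.2), each cell matrix by an entrywise power (App. B.3), and each power by tensor blocks (App. B.4). App. B.5 assembles claim (a), and App. B.6 proves the runtime claims.

### B.1 Parameters

Take the Johnson–Lindenstrauss projection with $\beta=\delta/(4M)$, and let $D$ be its dimension. Put
$$\rho=\sqrt{2\log(16Mn)},\qquad J=\lceil8\log(4Mn/\delta)\rceil,\qquad R=16\rho D^{3/2},$$
and give the grid cubes side length $8\rho D$. Next put
$$p_0=\lceil2R^2+\log_2(8MJn)\rceil,\qquad p=p_0^2,\qquad\lambda'=\frac{\lambda}{8MJ(p+1)},$$
$$\gamma=\frac{\delta}{4MJn(p+1)},\qquad\Lambda=\lceil16\log(n/\gamma)\rceil .$$
The quantities $D,J,p,\Lambda$, and $\lambda/\lambda'$ are all $\widetilde O(1)$. For a cell $C$, put
$$s=\max(1,|C|/\lambda'),\qquad w=\min(s,\sqrt{sd}),\qquad r=\Lambda\lceil\sqrt{s/d}\,\rceil,\qquad L=\Lambda\lceil w\rceil .$$

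Each index lies in at most $MJ$ cells. Since $J\ge4$ and members of cells have $N_{ij}\ge J/2$, we always have
$$\|u_i\|\le1\ \text{ in every cell},\qquad\sum_{C\ni i}\|u_i\|^2=\sum_{j:\,N_{ij}\ge J/2}\frac J{N_{ij}}\|v_{ij}\|^2\le2 .\tag{3}$$

### B.2 Reducing to cells of small radius

Let $\mathcal E_0$ be the event that all $M$ projections preserve distances within a factor of 2 and that $N_{ij}\ge J/2$ for all $i,j$. A point fails to be padded in one grid with probability at most $D\cdot2\rho/(8\rho D)=\frac14$. Hoeffding's inequality then gives $\mathbb P[N_{ij}<J/2]\le e^{-J/8}$, so $\mathbb P[\mathcal E_0^c]\le\delta/2$.

Two geometric facts hold on $\mathcal E_0$. First, points in the same cube have original distance at most $2\sqrt D\cdot8\rho D=R$, so $\|z_i\|\le R$ in every cell. Second, padded points in different cubes of one grid have projected distance at least $2\rho$, and hence original distance at least $\rho$.

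For a cell $C$, let $K_C=(\langle u_i,u_{i'}\rangle g(z_i,z_{i'}))_{i,i'\in C}$, extended by zeros. Fix a term $j$, and let $K^{(j)}$ be its PSD matrix in Def. 2. Given $c\in\mathbb R^n$, define for each grid $b\le J$ the vector
$$c^b_i=c_i\,\mathbf 1[i\text{ is padded in grid }b]/N_{ij}.$$
On $\mathcal E_0$ we have $c=\sum_bc^b$ and $J\sum_b\|c^b\|^2\le2\|c\|^2$. By convexity,
$$c^\top K^{(j)}c\le J\sum_{b=1}^J(c^b)^\top K^{(j)}c^b .$$

On the right, pairs of indices in the same cube contribute exactly $\sum_Cc^\top K_Cc$, summed over the cells of term $j$. Entries of $K^{(j)}$ for padded pairs in different cubes have magnitude at most $e^{-\rho^2/2}$. These pairs contribute at most $2ne^{-\rho^2/2}\|c\|^2=\|c\|^2/(8M)$. Summing over $j$ and using Def. 2 gives
$$K\preceq\sum_CK_C+\tfrac58I\qquad\text{on }\mathcal E_0 .\tag{4}$$

### B.3 Comparing the Gaussian kernel with a power

Fix a cell $C$ on $\mathcal E_0$, and define the following matrices indexed by $C$:
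$$P=(\langle u_i,u_{i'}\rangle),\qquad S=(\langle z_i,z_{i'}\rangle),\qquad B_t=(e^{-t\|z_i-z_{i'}\|^2/2}),\qquad E_t=\operatorname{diag}(e^{-t\|z_i\|^2/2}).$$
Let $F$ be the Gram matrix of the vectors $h_i$ used for $q\ge1$. For integers $0\le k\le p$,
$$F^{\circ k}=E_{k/p}\Big(\sum_{a\ge0}\binom ka\frac{S^{\circ a}}{p^a}\Big)E_{k/p},\qquad B_{k/p}=E_{k/p}\Big(\sum_{a\ge0}\frac{k^a}{a!}\frac{S^{\circ a}}{p^a}\Big)E_{k/p}.$$
Each $S^{\circ a}$ is PSD, so comparing coefficients gives
$$F^{\circ k}\preceq B_{k/p}.\tag{5}$$

In the other direction, for $a\le p_0$ we have $\binom pa p^{-a}\ge(1-a^2/(2p))/a!\ge1/(2\,a!)$. Hence $B_1\preceq2F^{\circ p}+B'$, where $B'=E_1(\sum_{a>p_0}S^{\circ a}/a!)E_1$ is PSD.

The entry $B'_{ii}$ is the probability that a Poisson variable $X$ of mean $\|z_i\|^2\le R^2$ exceeds $p_0$. Markov's inequality for $2^X$ bounds it by $e^{R^2}2^{-p_0}\le1/(8MJn)$. By (3), $\|P\circ B'\|\le\operatorname{tr}(P\circ B')\le1/(8MJ)$. Since $K_C=P\circ B_1$, we obtain
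$$K_C\preceq2\,P\circ F^{\circ p}+\frac1{8MJ}I_C ,\tag{6}$$
where $I_C$ is the identity on the indices of $C$.

### B.4 Bounding the power by tensor blocks

By construction, $Y_0Y_0^\top=P$ and $Y_qY_q^\top=(U_{q-1}U_{q-1}^\top)\circ F$ for $q\ge1$. Because $Q_q$ has orthonormal rows, $Y_qY_q^\top=U_qU_q^\top+V_qV_q^\top$. Unrolling these identities and applying (5) gives
$$P\circ F^{\circ p}=U_pU_p^\top+\sum_{q=0}^p(V_qV_q^\top)\circ F^{\circ(p-q)}\preceq U_pU_p^\top+\sum_{q=0}^p(V_qV_q^\top)\circ B_{1-q/p}.\tag{7}$$
For $q\ge1$ we have $\|h_i\|\le1$, since $(1+x)e^{-x}\le1$. The same identities then show that the rows of every $Y_q$ have norm at most 1 and that
$$\|(U_p)_i\|^2+\sum_{q=0}^p\|(V_q)_i\|^2\le\|u_i\|^2 .\tag{8}$$
This last bound holds whether or not $\mathcal E_0$ occurs.

**The residuals have small norm.** Condition on $Y_q$. For the $t$-th sampled row $y$, put $X_t=|C|\,yy^\top$. These operators act on the row space of $Y_q$, have mean $Y_q^\top Y_q$, and have norm at most $|C|$. Our choice of $r$ meets the condition of Lem. 2 with $\eta=|C|/\lceil\sqrt{s/d}\,\rceil$. Thus, with probability at least $1-\gamma$,
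$$Y_q^\top Y_q\preceq\frac2r\sum_tX_t+\eta I .$$
Conjugating by $I-Q_q^\top Q_q$ annihilates every $X_t$ and yields
$$\|V_qV_q^\top\|\le\eta\le\frac{s\lambda'}{\max(1,\sqrt{s/d})}=w\lambda' .\tag{9}$$

**Few frequencies suffice.** Now condition on a $V_q$ satisfying (9), and put
$$X_t=(V_qV_q^\top)\circ\big(\cos\langle\xi_t,z_i-z_{i'}\rangle\big)_{i,i'}.$$
We can write $X_t=D_1V_qV_q^\top D_1+D_2V_qV_q^\top D_2$, where $D_1,D_2$ are diagonal matrices of cosines and sines with $D_1^2+D_2^2=I$. Hence $X_t$ is PSD with norm at most $w\lambda'$. Its mean is $(V_qV_q^\top)\circ B_{1-q/p}$, and $\frac1L\sum_tX_t=(V_qV_q^\top)\circ(Z_qZ_q^\top)$.

Our choice of $L$ meets the condition of Lem. 2 with $\eta=\lambda'$. Thus, with probability at least $1-\gamma$,
$$(V_qV_q^\top)\circ B_{1-q/p}\preceq2(V_qV_q^\top)\circ(Z_qZ_q^\top)+\lambda'I_C .\tag{10}$$

### B.5 Proof of claim (a)

The rows of $Z_q$ are unit vectors, so (8) and (3) give $H_{ii}\le4\sum_{C\ni i}\|u_i\|^2\le8$.

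There are at most $MJn$ cells. Given the cells, (9) and (10) hold for all of them and all $q$, except with probability at most $2MJn(p+1)\gamma=\delta/2$. When they hold and $\mathcal E_0$ occurs, (6), (7), and (10) give
$$K_C\preceq H_C+\Big(2(p+1)\lambda'+\frac1{8MJ}\Big)I_C .$$
Each index lies in at most $MJ$ cells, so (4) yields
$$K\preceq H+\big(\tfrac\lambda4+\tfrac18+\tfrac58\big)I\preceq H+\lambda I .$$

### B.6 Runtime and claims (b) and (c)

Projecting the points and sorting them into cubes takes $\widetilde O(nd)$ time.

Fix a cell and put $W=\max(d,\sqrt{sd})$. Then $1\le w\le W$ and
$$Ww^{\omega-2}=\tau(s)=\widetilde O(\tau(n/\lambda)).$$
The matrices $Y_q$ and $V_q$ have at most $r(d+1)=\widetilde O(W)$ columns, while $U_q$ and $Z_q$ have $\widetilde O(w)$ columns. Cutting matrices into $w\times w$ tiles proves the following fact.

> $(*)$ If $b\ge w$, a matrix product whose three dimensions are, in any order, at most $b$, $\widetilde O(W)$, and $\widetilde O(w)$ costs $\widetilde O(b\,\tau(s))$.

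Since $\lambda\ge1$, we have $w\le s=\widetilde O(|C|)$. After padding with zeros, $(*)$ therefore also applies with $b=|C|$.

**Construction.** Forming $Y_q$ costs $\widetilde O(|C|W)$. The products $Y_qQ_q^\top$ and $U_qQ_q$, and the inner products $\langle\xi_t,z_i\rangle$, are covered by $(*)$.

To compute $Q_q$, recursively orthonormalize the first half of the sampled rows, project the second half off the result, and recursively orthonormalize what remains. A single row is normalized, or dropped if it is zero. A recursion node with $b\le r$ rows costs $\widetilde O(Wb^{\omega-1})$, so the total is $\widetilde O(Ww^{\omega-1})=\widetilde O(|C|\tau(s))$.

Since $p=\widetilde O(1)$ and $\sum_C|C|\le MJn$, the stated runtime of Majorize follows.

**Claim (b).** Each index stores the list of its $\widetilde O(1)$ tensor blocks, where $U_pU_p^\top$ counts as a block whose $Z$ is a column of ones. Consider a block that meets $\mathcal I$ in $b\ge1$ indices, and restrict its factors to those rows.

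- If $b\ge w$, apply (1) and $(*)$.
- If $b<w$, form the two $b\times b$ Gram matrices directly and apply their entrywise product. This costs $\widetilde O(Wb^{\omega-1})\le\widetilde O(b\,\tau(s))$.

The values of $b$ sum to $\widetilde O(|\mathcal I|)$, which proves the claim.

**Claim (c).** If $\Xi$ has independent standard Gaussian entries, then $\operatorname{diag}(V\Xi Z^\top)$ is a centered Gaussian vector with covariance $(VV^\top)\circ(ZZ^\top)$. Drawing $\Xi$ costs $\widetilde O(Ww)$, and the product $V\Xi$ is covered by $(*)$. Summing independent, suitably scaled draws over all blocks gives a draw from $\mathcal N(0,H)$. □

## C Proofs of Thms. 2 and 3: Runtime and integration error of FastHalve and FastThin

### C.1 Proof of Thm. 2

By rescaling the kernel, assume $\kappa=1$. Condition on $H$, and put $A=H+\lambda I$ and $b_t=A^{1/2}\Delta^\top e_t/(6\sqrt\lambda)$. These vectors have Gram matrix $\Gamma$. By Thm. 1(a),
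$$\|b_t\|^2\le\frac{32+2\lambda}{36\lambda}\le1 .$$

**Alg. 2 simulates the walk exactly.** The vectors $y^a$ drawn in step 2 have the joint law of $(\langle W_a,b_t\rangle)_t$ for the initial walkers of Lem. 1. We claim that whenever $\mathrm{Walk}(\mathcal I)$ is called, $y_t^a=\langle W_a,b_t\rangle$ for all $t\in\mathcal I$, where $W_a$ is the state just before step $\min\mathcal I$.

This holds at the root and passes directly to $\mathcal I_1$. The call on $\mathcal I_1$ leaves $y^a_{\mathcal I_2}$ unchanged and moves $W_a$ by $\sum_{t\in\mathcal I_1}\sigma_{t,a}b_t$. The update in step 3 adds exactly the resulting change in inner products, so the claim also passes to $\mathcal I_2$. Hence $\sigma$ has the law described in Lem. 1.

**Runtime.** Step 2 uses two draws from $\mathcal N(0,H)$, plus independent noise of variance $\lambda$. An update on an interval $\mathcal I$ uses three products with the principal submatrix of $H$ on the corresponding $2|\mathcal I|$ points. Each $\Gamma_{tt}$ uses one such product on two points. By Thm. 1, each of the $O(\log n)$ recursion levels costs $\widetilde O(n\,\tau(n/\lambda))$.

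**Error.** Exactly one point of each pair is kept, so $\mathbb P_{\rm out}f-\mathbb P_{\rm in}f=\frac1n\sum_i\varepsilon_if(x_i)$. Since $A^{1/2}\varepsilon=\pm6\sqrt\lambda\sum_t\sigma_tb_t$, Lem. 1 gives
$$\mathbb E[e^{u^\top\varepsilon}\mid H]\le\exp(162\,\lambda\,u^\top A^{-1}u)\quad\text{for all }u\in\mathbb R^n.\tag{11}$$

Let $\mathcal E=\{K\preceq A\}$, which has probability at least $1-\delta$. For $u=-(f(x_i)/n)_i$, the Cauchy–Schwarz inequality in $\mathcal H_{\mathbf k}$ gives $uu^\top\preceq\|f\|_{\mathbf k}^2K/n^2$. On $\mathcal E$, this implies $u^\top A^{-1}u\le\|f\|_{\mathbf k}^2/n^2$. Now (11) is the bound of Def. 1 with $\nu^2=324\lambda/n^2$.

Finally, expanding (11) to second order at $u=0$ gives $\mathbb E[\varepsilon\varepsilon^\top\mid H]\preceq324\lambda A^{-1}$. On $\mathcal E$ we have both $A\succeq K$ and $A\succeq\lambda I$, so $A\succeq(K+\lambda I)/2$. This proves (2). □

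### C.2 Proof of Thm. 3

Round $l$ has input size $n_l=2^lm$ and ridge $\lambda_l\ge1$, with
$$\frac{n_l}{\lambda_l}=\frac{4l^2m^2}{n_l},\qquad\frac{\lambda_l}{n_l^2}=\frac1{4l^2m^2}.\tag{12}$$
By Thm. 2, the round takes $\widetilde O(n_l\,\tau(m^2/n_l))$ time. Because $\tau(s)/s$ is non-increasing, this is $\widetilde O(n\,\tau(m^2/n))$. There are at most $\log_2n$ rounds.

Let $\mathcal E_l$ be the event that Majorize succeeds in round $l$, and let $\mathcal E=\bigcap_l\mathcal E_l$. Then $\mathbb P[\mathcal E]\ge1-\delta$. The error $\mathbb P_{\rm in}f-\mathbb P_{\rm out}f$ is the sum of the errors of the rounds. Apply Thm. 2 conditionally on the past, starting from the last round. This gives the bound of Def. 1 with
$$\nu^2=\sum_{l=1}^h\frac{324\,\kappa\lambda_l}{n_l^2}\le\frac{81\kappa}{m^2}\cdot\frac{\pi^2}6\le\frac{144\,\kappa}{m^2}.\qquad\square$$

## D Proof of Thm. 4: MMD guarantees for FastThin

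Let $\phi_i=\mathbf k(x_i,\cdot)$, and work in the span of these functions. For round $l$, define
$$\psi_l=\frac1{n_l}\sum_{i\in\mathcal S_l}\varepsilon_i\phi_i,\qquad\Sigma_l=\sum_{i\in\mathcal S_l}\phi_i\otimes\phi_i .$$

The fair sign in Alg. 2 has two consequences. First, each $\psi_l$ has mean zero given the earlier rounds, so $\mathbb E\,\mathrm{MMD}^2_{\mathbf k}=\sum_l\mathbb E\|\psi_l\|_{\mathbf k}^2$. Second, each point survives each round with probability $\frac12$. Hence $\mathbb E\Sigma_l=(n_l/n)\Sigma_h$, whose nonzero eigenvalues are the nonzero values $n_l\mu_i$.

Put $\varphi_l(x)=x/(1+x/(\kappa\lambda_l))$. The kernel matrix of $\mathcal S_l$ has the same nonzero eigenvalues as $\Sigma_l$. Since $\varphi_l$ is concave, so is $X\mapsto\operatorname{tr}\varphi_l(X)$ on PSD operators. By (2) and Jensen's inequality,
$$\mathbb E\big[\mathbf 1_{\mathcal E_l}\|\psi_l\|_{\mathbf k}^2\big]\le\frac{648}{n_l^2}\,\mathbb E\operatorname{tr}\varphi_l(\Sigma_l)\le\frac{648}{n_l^2}\sum_i\varphi_l(n_l\mu_i)\le648\sum_i\min\Big(\frac{\mu_i}{n_l},\frac{\kappa\lambda_l}{n_l^2}\Big).$$
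We have $\sum_l1/n_l\le1/m$, and (12) gives $\sum_l\lambda_l/n_l^2\le1/m^2$. Summing over $l$ yields the first term of the theorem.

Off $\mathcal E_l$ we use $\|\psi_l\|_{\mathbf k}^2\le\max_iK_{ii}\le3\kappa/2$. Since $\mathbb P[\mathcal E_l^c]\le\delta/h$, these events contribute at most $2\kappa\delta$ in total. □

## E Proof of Thm. 5: Error of kernel-evaluation algorithms

Let $r=\lfloor8T/m\rfloor+1$, and index the standard basis of $\mathbb R^{2r}$ as $e_{y,b}$ with $y\le r$ and $b=\pm1$. Draw independent uniform labels $Y_i\in\{1,\dots,r\}$ and signs $b_i$, and set $x_i=e_{Y_i,b_i}$. Each kernel entry is $1$ for equal points and $\alpha=e^{-1}$ otherwise.

The functions $f_y=(g(e_{y,1},\cdot)-g(e_{y,-1},\cdot))/\sqrt{2-2\alpha}$ have unit norm. They satisfy $f_y(x_i)=\beta b_i\mathbf 1[Y_i=y]$, where $\beta^2=(1-\alpha)/2\ge\frac14$. Put $c_i=\mathbf 1[i\text{ is returned}]/m-1/n$. Summing the assumed error bound over $y$ and averaging over the input gives
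$$r\nu^2\ge\frac14\,\mathbb E\sum_{y=1}^r\Big(\sum_{i:\,Y_i=y}c_ib_i\Big)^2.\tag{13}$$
Call $i$ *touched* if the algorithm reads an entry comparing $i$ with some $i'\ne i$ for which $Y_{i'}=Y_i$.

**Few indices are touched.** Fix $i$, and condition on the algorithm's coins and on all input variables except $Y_i$. Consider the run in which every off-diagonal entry involving $i$ is answered by $\alpha$. Let $y_1,\dots,y_k$ be the distinct labels compared with $i$ in that run, in order of first appearance.

The true run agrees with this one until $i$ is first compared with a point of label $Y_i$. So $i$ is touched with probability $k/r$. Moreover, the true run compares $i$ with other points at least $j$ times whenever $j\le k$ and $Y_i\notin\{y_1,\dots,y_{j-1}\}$. The expected number of such comparisons is therefore at least
$$\sum_{j=1}^k\Big(1-\frac{j-1}r\Big)\ge\frac k2 .$$
Thus the probability that $i$ is touched is at most $2/r$ times its expected number of comparisons. Each entry involves at most two indices, so the expected number of touched indices is at most $4T/r\le m/2$.

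**Untouched indices are not balanced.** Condition on the coins and all labels. Flipping the signs of any untouched indices changes no entry that was read, and hence leaves the run unchanged. Given the run and the touched signs, the untouched signs are therefore independent and uniform. The conditional expectation of the sum in (13) is then at least $\sum_{i\text{ untouched}}c_i^2$.

Returned indices have $c_i\ge1/(2m)$, and at least $m/2$ of them are untouched in expectation. So (13) gives $r\nu^2\ge1/(32m)$. Since $rm\le8T+m$, the theorem follows. □

## F Proofs of Exs. 2 and 3

### F.1 Proof of Ex. 2

By Markov's inequality, $O(\log n)$ dyadic intervals $[b,2b)$ carry all but $1/(4n)$ of the mass of $\mu$. Fix one of them and any $u\ge0$, and expand $t\mapsto e^{-tu}$ about $3b/2$. On the interval, the term of degree $k$ has magnitude at most
$$e^{-3bu/2}\frac{(bu/2)^k}{k!}=3^{-k}\cdot e^{-3bu/2}\frac{(3bu/2)^k}{k!}.$$
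The last factor is a Poisson probability. Hence the terms of degree at least $q$ sum to at most $3^{-q}$ in magnitude, uniformly in $u$.

By Carathéodory's theorem, some nonnegative measure with $O(q)$ atoms in $[b,2b]$ matches the moments of degree less than $q$ of $\mu$ restricted to $[b,2b)$. Substituting this measure changes the integral of $e^{-tu}$ by at most $2\cdot3^{-q}\mu([b,2b))$.

Take $q=\lceil\log_3(8n)\rceil$ and combine the intervals. We obtain $M=O(\log^2n)$ atoms $t_j$ with weights $a_j\ge0$ such that $\sum_ja_j\le1$ and
$$\sup_{x,y}\Big|\mathbf k(x,y)-\sum_ja_je^{-t_j\|x-y\|^2/2}\Big|\le\frac1{2n}.$$
The two kernel matrices then differ by at most $\frac12$ in operator norm. Def. 2 holds with $\kappa=1$, $z_{ij}=\sqrt{t_j}\,x_i$, and $v_{ij}=\sqrt{a_j}\,e_1$. □

### F.2 Proof of Ex. 3

Let $s_i\in\mathbb R^d$ be the score vector at $x_i$, and let $\xi\sim\mathcal N(0,I_d)$. The Stein kernel matrix satisfies $K_{ii}=\|s_i\|^2+d$ and
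$$c^\top Kc=\mathbb E\Big\|\sum_ic_i(s_i+\mathrm i\xi)e^{\mathrm i\langle\xi,x_i\rangle}\Big\|^2\le2\sum_{i,i'}c_ic_{i'}\langle s_i,s_{i'}\rangle g(x_i,x_{i'})+2\,\mathbb E\Big[\|\xi\|^2\Big|\sum_ic_ie^{\mathrm i\langle\xi,x_i\rangle}\Big|^2\Big].$$

Put $t=1+1/d$. Multiplying the $\mathcal N(0,I_d)$ density by $\|\xi\|^2$ and dividing by the $\mathcal N(0,tI_d)$ density gives
$$t^{d/2}\,\|\xi\|^2e^{-\|\xi\|^2/(2d+2)}\le\frac{2(d+1)}{\sqrt e}\le3d .$$
The second term in the previous display is thus at most $6d\sum_{i,i'}c_ic_{i'}\,g(\sqrt t\,x_i,\sqrt t\,x_{i'})$. This gives a two-term majorant whose coefficients at $x_i$ have total squared norm $2\|s_i\|^2+6d\le6K_{ii}$. □
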